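# An Interior-Point Algorithm for Linear Programming with Selective Addition of Inequalities at Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear program with $N$ sign and inequality constraints whose feasible set has dimension $d$. Suppose that a strictly feasible primal point is known which, together with a dual point, is well centered for the problem without the inequalities. We give an interior-point algorithm that starts with no inequalities, adds them when their residuals fall below randomly shifted thresholds, and never removes one. Its Newton systems involve only the added constraints, yet every iterate satisfies all of them. In exact arithmetic, it finds an $\epsilon$-optimal primal-dual solution in $\mathcal O(\sqrt d\,L\log^2N)$ Newton steps, and the expected number of inequalities added during the whole run is $\mathcal O(d\,L\log^2N)$. Here $L$ is logarithmic in the problem size, in $1/\epsilon$, and in two parameters of the starting point. This replaces an exponential bound of Engau and Anjos. Up to logarithmic factors, one algorithm thus attains both the iteration count of Lee and Sidford and the number of cuts of Vaidya.

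**Key Words:** Linear programming, interior-point algorithms, selective addition of inequalities, Lewis weights, random shifts.

## 1 Introduction

We study linear programs in which equality constraints appear together with a long list of inequalities:

$$
\begin{aligned}
&\min\ c^Tx &&\qquad \max\ b^Ty+q^Tz\\
&\text{s.t. } Ax=b,\ \ Px\ge q,\ \ x\ge0, &&\qquad \text{s.t. } A^Ty+P^Tz+s=c,\ \ z\ge0,\ \ s\ge0 .
\end{aligned}\tag{1}
$$

The matrix $A$ is $m\times n$, and $P$ has $\ell\ge1$ rows $P_1,\dots,P_\ell$. We write $N=n+\ell$ and $d=n-\operatorname{rank}A$, and assume $d\ge1$. When $\ell$ is large, one would like an interior-point method (IPM) to work with a small part of $P$ that it discovers as it proceeds. Such a method has two costs: the number of iterations, and the number $l$ of inequalities that it adds.

Engau and Anjos [8, 9] analyze a predictor-corrector method of this kind. It keeps all inequalities satisfied, adds one whenever its residual reaches a threshold, and then spends corrector steps on repairing dual feasibility. Theorem 1 of [8] bounds its number of iterations by

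$$
\mathcal O\Big(\frac{\kappa+\tau+1}{\epsilon}\,l\,(n+l)^{3/2}\,e^{\mathcal O(l/\sqrt{n+l})}\Big),\tag{2}
$$

where $\kappa$ and $\tau$ describe the starting point. It gives no bound on $l$. The authors ask whether the algorithm can be modified to be polynomial unconditionally, and they suggest handling new inequalities simultaneously.

Other known methods control one of the two costs well. The build-up methods of Dantzig and Ye [7] and of den Hertog, Roos and Terlaky [10] also enlarge a subsystem during the run. The latter is polynomial in the size of the final subsystem, but it recenters after additions and that size may be $\ell$. Vaidya's cutting-plane method [19] needs $\tilde{\mathcal O}(d)$ cuts and $\tilde{\mathcal O}(d)$ iterations, where $\tilde{\mathcal O}$ hides logarithmic factors; see [15] for a survey. Later work [11, 16] makes each iteration cheaper but still adds one cut at a time. Clarkson's sampling algorithm [5] takes $\mathcal O(d\log N)$ rounds in expectation.

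In the other direction, Lee and Sidford [13] need only $\tilde{\mathcal O}(\sqrt d)$ iterations but use all constraints. The sampling methods in [2, 4] approximate the Newton system of the full problem, so all constraints still contribute to the gradient. Constraint reduction [18] chooses a new subset in every iteration.

Our objective is to obtain $\tilde{\mathcal O}(\sqrt d)$ iterations and $\tilde{\mathcal O}(d)$ added inequalities at the same time. We know of no earlier method with both guarantees. The difficulty is that about $\sqrt d$ inequalities must then enter in an average iteration, so none can be given a corrector step of its own. An inequality can enter at no cost if it enters before it has any influence. But a very large number of inequalities may be about to gain influence, and most of them never will. We resolve this conflict by randomizing the thresholds.

Several ingredients are borrowed. Our barrier is a regularized and randomly rescaled form of the Lewis weight barrier of [13], written in terms of an ellipsoid as in [6]. Exponential shifts are used to make near ties rare by Kalai and Vempala [12] and by Miller, Peng and Xu [14]. Bounding third derivatives by second derivatives follows Bach [3] and, along matrix geodesics, Allen-Zhu et al. [1]. The new part is the use of shifts to bound the number of constraints that ever approach a central path which itself depends on the shifts. The proof of the main theorem uses no result from these papers.

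Section 2 introduces the barrier and analyzes the individual steps. Section 3 states the algorithm, proves the two bounds, and discusses them. Section 4 concludes. We first give an outline and an example.

### 1.1 Outline of Algorithm and Main Result

**Assumption 1** *A point $(x^0,y^0,s^0)$ is known with $Ax^0=b$, $Px^0>q$, $A^Ty^0+s^0=c$, $(x^0,s^0)>0$, and $x_i^0s_i^0\ge 3G/(4n)$ for all $i$, where $G=(x^0)^Ts^0$.*

This follows from Assumption 2 of [8]. It implies that (1) has an optimal solution.

**Assumption 2** *A number $\Gamma\ge1$ is known with $\|\operatorname{Diag}(x^0)P_j^T\|\le\Gamma\,(P_jx^0-q_j)$ for all $j$.*

Such a number always exists and can be read off the data. It takes the place of the parameter $\tau$ and the upper bound on the residuals in [8], and it enters our bounds only through its logarithm. For $0<\epsilon\le G$ we put

$$
\lambda=40+4\ln N,\qquad L=\ln\big(1200\,d\,n^2\,\Gamma^2\lambda^2\,G/\epsilon\big).
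$$

The algorithm carries an ellipsoid centered at its iterate. Let $\sigma_j$ be the largest decrease of the $j$th residual over this ellipsoid, divided by the residual itself. Thus $\sigma_j=1$ means that the ellipsoid touches constraint $j$. At the start, each constraint receives an independent shift $\beta_j$, which is exponentially distributed with rate $\lambda$ and capped at $1/4$. Its *level* is $u_j=\beta_j+\ln\sigma_j$, and its *weight* in the barrier is $e^{\lambda^2u_j}$. A constraint is added once its level reaches about $-1/\lambda$. The analysis rests on three facts.

1. The constraints below the threshold have negligible total weight. Any number of them can therefore be omitted, or added, without extra corrector steps.
2. The weights have total variation $\tilde{\mathcal O}(d)$ along the central path. Hence only $\tilde{\mathcal O}(d)$ constraints ever attain a weight of order $1/\lambda$.
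3. A constraint that reaches the threshold would have attained such a weight if its shift had been slightly larger. The probabilities of these two events differ by at most a constant factor, apart from a small error due to the cap.

**Theorem 1** *Let problem (1) satisfy Assumptions 1 and 2, and let $0<\epsilon\le G$. In exact real arithmetic, Algorithm 1 below has the following properties.*

(a) *For every outcome of the shifts, it stops after $\mathcal O(\sqrt d\,L\log^2N)$ iterations. Each iteration solves one Newton system, in which the inequalities not yet added do not appear. Every iterate satisfies $Ax=b$, $Px>q$ and $x>0$.*

(b) *It returns a primal-dual feasible point $(x,y,z,s)$ of (1) with duality gap at most $\epsilon$, and $z_j=0$ for every inequality that was not added.*

(c) *The number $l$ of inequalities added during the whole run satisfies*
$$
\mathbb E\,l=\mathcal O\big(\sqrt{kd}\;L\log^2N\big),
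$$
*where $k\le d$ is the rank of $P$ on the null space of $A$. In particular, $\mathbb E\,l=\mathcal O(d\,L\log^2N)$.*

Unlike (2), the bound in (a) does not involve $l$ and is logarithmic in $1/\epsilon$. Section 3.2 shows that $d$ additions can be necessary, so a method that adds one inequality per iteration cannot achieve (a) and (b).

### 1.2 An Example

The role of the shifts can be seen on the problem of minimizing $x\ge0$ subject to $\ell$ copies of the inequality $x\ge1$. For $\epsilon<1$, the dual solution needs at least one copy. All copies have the same $\sigma_j$, so with equal shifts all $\ell$ of them would reach the threshold together.

Now let the shifts be random. We will see that the algorithm keeps every level below $1/\lambda$ and adds no constraint whose level is below $-2/\lambda$. Copy $j$ can therefore be added only if $\beta_j\ge\beta'-3/\lambda$, where $\beta'$ is the largest shift of the other copies. Conditionally on $\beta'$,

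$$
\Pr(\beta_j\ge\beta'-3/\lambda)\le e^3\Pr(\beta_j\ge\beta').
$$

Summing over $j$, the expected number of added copies is at most $e^3$ times the expected number of copies with the largest shift. Almost surely, ties occur only at the cap. The expectation is thus at most $e^3(1+\ell e^{-\lambda/4})<21$, whatever the value of $\ell$.

In general the competing inequalities are not copies of each other, and changing one shift moves the entire path. Lemma 3.2 controls this feedback.

## 2 Preliminaries and New Results

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We use the constants

$$
p=\lambda^2,\qquad \rho=\frac1{1000\,p},\qquad \eta=\frac{\rho^2}{400},\qquad \theta=\frac{\rho}{300\sqrt d},\qquad \omega=Ne^{-\lambda}.
$$

Since $\lambda\ge40$, we have $\omega=e^{-10-3\lambda/4}\le10^{-14}/p$, and hence $2\omega/p\le\eta/10$.

We first eliminate the equalities. Let the columns of $Z\in\mathbb R^{n\times d}$ be a basis of the null space of $A$ such that $\operatorname{Diag}(x^0)^{-1}Z$ has orthonormal columns. Substitute $x=x^0+Zw$ and define

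$$
a_i=\frac{Z^Te_i}{x^0_i}\quad(i\le n),\qquad a_{n+j}=\frac{Z^TP_j^T}{P_jx^0-q_j}\quad(j\le\ell),\qquad f=\frac{Z^Tc}{G},
$$

where $e_i$ is the $i$th unit vector. The primal problem becomes

$$
\min\ f^Tw\quad\text{s.t.}\quad r_j(w):=1+a_j^Tw\ge0\quad(j=1,\dots,N).
$$

The numbers $\pi_i=x_i^0s_i^0/G$ sum to 1 and are at least $3/(4n)$. Since $Z^Tc=Z^Ts^0$,

$$
\sum_{i\le n}a_ia_i^T=I,\qquad f=\sum_{i\le n}\pi_ia_i,\qquad 1+f^Tw=\sum_{i\le n}\pi_ir_i(w).\tag{3}
$$

In particular, $\|a_i\|\le1$ for $i\le n$, $\|f\|\le1$, and $f^Tw\ge-1$ for feasible $w$. Assumption 2 gives $\|a_j\|\le\Gamma$ for all $j$.

A feasible $w$ with $f^Tw\le0$ has $\sum_{i\le n}r_i(w)\le4n/3$, and so $\|w\|^2=\sum_{i\le n}(r_i(w)-1)^2\le4n^2$. Hence there is an optimal solution $w^*$ with $\|w^*\|\le2n$.

Constraints with $a_j=0$ always hold, and we let $J=\{j:a_j\ne0\}$. From now on, sign constraints and inequalities are treated alike.

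### 2.1 The Shifted Barrier and Its Central Path

In this section the shifts $\beta_j\in[0,1/4]$ are arbitrary. Let $\mathcal D$ be the set of pairs $W=(w,M)$ in which all $r_j(w)$ are positive and $M$ is a positive definite $d\times d$ matrix. For $j\in J$ define

$$
\sigma_j=\frac{(a_j^TMa_j)^{1/2}}{r_j(w)},\qquad u_j=\beta_j+\ln\sigma_j,\qquad v_j=e^{pu_j}.
$$

We will repeatedly use that

$$
\sum_{j:\,u_j<-1/\lambda}v_j\le\omega.\tag{4}
$$

For $t>0$, let $\mu=\mu(t)=1/(4n^2t)$. The barrier function of a set $S\subseteq J$ is

$$
\Psi_{t,S}(W)=t f^Tw+\frac\mu2\big(\|w\|^2+\operatorname{tr}M\big)-\frac12\ln\det M+\frac1p\sum_{j\in S}v_j .
$$

We abbreviate $\Psi_t=\Psi_{t,J}$. This full function is used only in the analysis.

To define local coordinates at $W$, factor $M=BB^T$ with $B$ square. For $h=(\xi,\Xi)$ with $\xi\in\mathbb R^d$ and $\Xi$ symmetric, put

$$
W(h)=\big(w+B\xi,\ Be^{2\Xi}B^T\big),\qquad \|h\|^2=\|\xi\|^2+\|\Xi\|_F^2 .
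$$

Every point of $\mathcal D$ equals $W(h)$ for exactly one $h$. Another choice of $B$ changes these coordinates by an isometry. With

$$
\hat a_j=\frac{B^Ta_j}{\|B^Ta_j\|},\qquad \delta_j=\sigma_j\hat a_j^T\xi,\qquad \chi_j=\hat a_j^T\Xi\hat a_j,
$$

we have $r_j(w+\alpha B\xi)=r_j(w)(1+\alpha\delta_j)$ and

$$
u_j(W(\alpha h))=u_j(W)+\tfrac12\ln\big(\hat a_j^Te^{2\alpha\Xi}\hat a_j\big)-\ln(1+\alpha\delta_j).\tag{5}
$$

The gradient of $u_j$ at $h=0$ is therefore $\gamma_j=(-\sigma_j\hat a_j,\ \hat a_j\hat a_j^T)$, and $\langle\gamma_j,h\rangle=\chi_j-\delta_j$. Set

$$
T_S=\mu B^TB+\sum_{j\in S}v_j\hat a_j\hat a_j^T .
$$

The gradient and the Hessian form of $h\mapsto\Psi_{t,S}(W(h))$ at $h=0$ are

$$
g_S=\Big(B^T(tf+\mu w)-\sum_{j\in S}v_j\sigma_j\hat a_j,\ \ T_S-I\Big),\tag{6}
$$

$$
H_S[h]=\mu\|B\xi\|^2+2\mu\|B\Xi\|_F^2+\sum_{j\in S}v_j\Big(p(\chi_j-\delta_j)^2+2\big(\|\Xi\hat a_j\|^2-\chi_j^2\big)+\delta_j^2\Big).\tag{7}
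$$

Note that $\chi_j^2\le\|\Xi\hat a_j\|^2$. We also write $H_S$ for the self-adjoint operator of this form.

**Lemma 2.1** *Let $W\in\mathcal D$, $h\neq0$, and $\psi(\alpha)=\Psi_{t,S}(W(\alpha h))$.*

(a) *We have $\psi''>0$ on the interval where $W(\alpha h)\in\mathcal D$.*

(b) *Suppose that $\sigma_j\le2$ for all $j\in J$ and $\|h\|\le\rho$. Then $W(h)\in\mathcal D$, $|u_j(W(h))-u_j(W)|\le3\|h\|$ for all $j\in J$, and*
$$
e^{-1/100}H_S[h]\le\psi''(\alpha)\le e^{1/100}H_S[h]\qquad(0\le\alpha\le1).
$$

*Proof.* Consider the middle term on the right of (5). Its first three derivatives in $\alpha$ are the mean, twice the variance, and four times the third central moment of a probability distribution on the eigenvalues of $\Xi$. The last term of (5) has derivatives $-\tilde\delta$, $\tilde\delta^2$ and $-2\tilde\delta^3$, where $\tilde\delta=\delta_j/(1+\alpha\delta_j)$. Thus $u_j$ is convex in $\alpha$, and so is $v_j$.

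The terms $f^Tw$ and $\ln\det M$ are affine in $\alpha$. The term $\|w\|^2$ is a convex quadratic, and $\operatorname{tr}M$ is a positive combination of functions $e^{2\alpha\varsigma}$, where $\varsigma$ runs over the eigenvalues of $\Xi$. At least one of these two terms has positive second derivative. This proves (a).

In (b) we have $|\delta_j|\le2\rho$, so all residuals stay positive and $|\tilde\delta|\le2.01\|\xi\|$. The third central moment is at most $2\|\Xi\|$ times the variance in absolute value. Consequently

$$
|u_j'|\le\|\Xi\|+2.01\|\xi\|\le3\|h\|,\qquad |u_j'''|\le5\|h\|\,u_j''.
$$

The second and third derivatives of $v_j/p$ are $v_j(pu_j'^2+u_j'')$ and $v_j(p^2u_j'^3+3pu_j'u_j''+u_j''')$. In absolute value, the third is at most $(9p+5)\|h\|$ times the second. For $\operatorname{tr}M$, the corresponding factor is at most $2\|h\|$. Hence $|\psi'''|\le10p\rho\,\psi''=\psi''/100$, and we integrate $(\ln\psi'')'$. □

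**Lemma 2.2** *If $T_S\succeq0.9\,I$, then $H_S[h]\ge\frac15\|h\|^2+(p-1)\sum_{j\in S}v_j\langle\gamma_j,h\rangle^2$.*

*Proof.* From $\chi_j^2\le2(\chi_j-\delta_j)^2+2\delta_j^2$ we get

$$
2\big(\|\Xi\hat a_j\|^2-\chi_j^2\big)\ge\tfrac14\big(\|\Xi\hat a_j\|^2-\chi_j^2\big)\ge\tfrac14\|\Xi\hat a_j\|^2-\tfrac12(\chi_j-\delta_j)^2-\tfrac12\delta_j^2 .
$$

Therefore

$$
H_S[h]-(p-1)\sum_{j\in S}v_j\langle\gamma_j,h\rangle^2\ \ge\ \tfrac14\operatorname{tr}(\Xi T_S\Xi)+\mu\|B\xi\|^2+\tfrac12\sum_{j\in S}v_j\sigma_j^2(\hat a_j^T\xi)^2 .
$$

If $u_j\ge-1/\lambda$, then $\sigma_j^2\ge e^{-2/\lambda-1/2}>1/2$. By (4), the last two terms are thus at least $\frac14\xi^T(T_S-\omega I)\xi$. Finally, $(0.9-\omega)/4\ge1/5$. □

A dot will denote differentiation with respect to $\ln t$. For fixed $W$,

$$
\dot\Psi_t(W)=\Theta_t(W):=tf^Tw-\tfrac\mu2\big(\|w\|^2+\operatorname{tr}M\big).
$$

**Lemma 2.3** *The function $\Psi_t$ has a unique minimizer $W_t=(w_t,M_t)$ in $\mathcal D$, which depends smoothly on $t$ and the shifts. The following hold at $W_t$.*

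(a) *$T_J=I$. In particular, $u_j\le0$, $\sigma_j\le1$, $\mu\|B\|^2\le1$, $\sum_{j\in J}v_j\le d$, and $\sum_{j\in J,\,j>n}v_j\le k$.*

(b) *$\mu\|w_t\|^2\le3d$.*

(c) *The gradient of $\Theta_t$ in local coordinates satisfies $\|\nabla\Theta_t\|\le5\sqrt d$.*

*Proof.* The function $\Psi_{t,\emptyset}$ has compact sublevel sets in $\mathbb R^d\times\{M\succ0\}$. On such a set, $v_j\to\infty$ uniformly as $r_j\downarrow0$. Hence $\Psi_t$ attains its minimum in $\mathcal D$. By Lemma 2.1(a), the minimizer is the only critical point, and its Hessian is positive definite. These arguments apply to all real shifts, so the implicit function theorem gives smoothness.

By (6), the optimality conditions are $T_J=I$ and

$$
tf+\mu w_t=\sum_{j\in J}\frac{v_j}{r_j(w_t)}\,a_j .\tag{8}
$$

Every partial sum of the semidefinite terms in $T_J$ is at most $I$, so its trace is at most its rank. Together with $\beta_j\ge0$, this gives (a).

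For (b), take the inner product of (8) with $w_t-w'$, where $w'$ is feasible:

$$
(tf+\mu w_t)^T(w_t-w')=\sum_{j\in J}v_j\Big(1-\frac{r_j(w')}{r_j(w_t)}\Big)\le d .
$$

If $t\le1$, choose $w'=0$ to obtain $\mu\|w_t\|^2\le d+t\le2d$. If $t\ge1$, choose $w'=w^*$. Since $f^T(w_t-w^*)\ge0$ and $2w_t^T(w_t-w^*)\ge\|w_t\|^2-\|w^*\|^2$, we obtain $\mu\|w_t\|^2\le2d+4n^2\mu\le3d$.

For (c), equation (8) gives

$$
\nabla\Theta_t=\Big(\sum_{j\in J}v_j\sigma_j\hat a_j-2\mu B^Tw_t,\ \ -\mu B^TB\Big).
$$

For a unit vector $\xi$, the Cauchy–Schwarz inequality and (a) yield

$$
\sum_jv_j\sigma_j\hat a_j^T\xi\le\Big(\sum_jv_j\Big)^{1/2}(\xi^TT_J\xi)^{1/2}\le\sqrt d .
$$

Moreover, $\|\mu B^Tw_t\|\le\sqrt{3d}$ and $\|\mu B^TB\|_F\le\sqrt d$. The claim follows from $(1+2\sqrt3)^2+1<25$. □

We call $t\mapsto W_t$ the *central path* and measure proximity to it by

$$
D_t(W)=\Psi_t(W)-\Psi_t(W_t).
$$

**Lemma 2.4** *Let $W\in\mathcal D$ and $D_t(W)\le4\eta$.*

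(a) *We have $W=W_t(h)$ with $\|h\|\le\rho/3$, and $W_t=W(h')$ with $\|h'\|\le\rho$.*

(b) *We have $|u_j(W)-u_j(W_t)|\le\rho$ for all $j\in J$.*

(c) *At $W$ we have $\sigma_j\le2$ for all $j\in J$, $\sum_{j\in J}v_j\le1.01\,d$, and $\|T_J-I\|\le1/600$.*

*Proof.* Write $W=W_t(h)$ and let $\alpha=\min\{1,\rho/\|h\|\}$. Lemmas 2.1 and 2.2, applied at $W_t$, give

$$
\frac{e^{-1/100}}{10}\|\alpha h\|^2\le D_t(W_t(\alpha h))\le D_t(W)\le\frac{\rho^2}{100}.
$$

Thus $\|\alpha h\|\le\rho/3$, which forces $\alpha=1$. If $B$ is the factor used at $W_t$, then $Be^\Xi$ is a factor at $W$. For this factor, $h'=(-e^{-\Xi}\xi,-\Xi)$. This proves (a), and (b) follows from Lemma 2.1(b).

The first two claims in (c) follow from (b) and Lemma 2.3(a). For the third, note that at any point of $\mathcal D$,

$$
T_J=B^T\Big(\mu I+\sum_{j\in J}v_j\frac{a_ja_j^T}{a_j^TMa_j}\Big)B .
$$

At $W_t$, the matrix in parentheses equals $M_t^{-1}$. Passing from $W_t$ to $W$ changes each $v_j$ by a factor within $e^{\pm1/1000}$. It changes $M$ and $M^{-1}$ by factors within $e^{\pm\rho}$ in the semidefinite order. The eigenvalues of $T_J$ at $W$ therefore lie within $e^{\pm(1/1000+2\rho)}$. □

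### 2.2 Barrier and Corrector Steps

#### 2.2.1 The Barrier Step: Advancing the Path Parameter

**Lemma 2.5** *If $D_t(W)\le\eta$ and $t\le t'\le e^\theta t$, then $D_{t'}(W)\le4\eta$.*

*Proof.* Keep $W$ fixed and let $t$ increase. Since $W_t$ is a critical point of $\Psi_t$, we have $\dot D_t(W)=\Theta_t(W)-\Theta_t(W_t)$. The proof of Lemma 2.1 shows that $\Theta_t$ is concave along the curves $\alpha\mapsto W_t(\alpha h)$. As long as $D_t(W)\le4\eta$, Lemmas 2.3(c) and 2.4(a) therefore give

$$
\dot D_t(W)\le5\sqrt d\,\rho/3 .
$$

Over an interval of length $\theta$ in $\ln t$, this allows an increase of at most $\rho^2/180<3\eta$. Hence the value $4\eta$ is not reached. □

#### 2.2.2 The Corrector Step: Restoring Centrality with the Added Constraints

The matrix $T_S$ enters (7) through the expression $2\operatorname{tr}(\Xi T_S\Xi)$. We replace it there by $I$, which makes the Newton system smaller. The resulting form is

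$$
\begin{aligned}
K_S[h]&=H_S[h]+2\operatorname{tr}\big(\Xi(I-T_S)\Xi\big)\\
&=\mu\|B\xi\|^2+2\|\Xi\|_F^2+\sum_{j\in S}v_j\big(p(\chi_j-\delta_j)^2-2\chi_j^2+\delta_j^2\big).
\end{aligned}
$$

The *Newton step for $S$* is the critical point $h$ of $\langle g_S,h\rangle+\frac12K_S[h]$. It solves

$$
B^T\big(tf+\mu(w+B\xi)\big)=\sum_{j\in S}v_j\big(1+p(\chi_j-\delta_j)-\delta_j\big)\sigma_j\hat a_j,\tag{9a}
$$

$$
2\,\Xi=I-T_S-\sum_{j\in S}v_j\big((p-2)\chi_j-p\delta_j\big)\hat a_j\hat a_j^T.\tag{9b}
$$

Substituting (9b) into $\chi_i=\hat a_i^T\Xi\hat a_i$ for $i\in S$ eliminates $\Xi$. Together with (9a), this leaves an equivalent square linear system of order $d+|S|$ in the unknowns $\xi$ and $(\chi_j)_{j\in S}$.

**Lemma 2.6** *Let $D_t(W)\le4\eta$, and let $S$ contain every $j\in J$ with $u_j(W)\ge-1/\lambda$. Then (9) has a unique solution $h$. It satisfies $\|h\|\le\rho$, $W(h)\in\mathcal D$, and $D_t(W(h))\le\eta$.*

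*Proof.* Lemma 2.4(c) and (4) give $\|T_S-I\|\le1/500$. By Lemma 2.2, every $h'$ satisfies

$$
|K_S[h']-H_S[h']|\le H_S[h']/50,\qquad K_S[h']\ge\|h'\|^2/6 .
$$

In particular, the Newton step exists and is unique.

Let $\|h'\|\le\rho$. By Lemma 2.1(b), we have $W(h')\in\mathcal D$, and the second derivative of $\Psi_{t,S}(W(\alpha h'))$ lies between $0.9K_S[h']$ and $1.1K_S[h']$ for $0\le\alpha\le1$. The same lemma and (4) show that, at both $W$ and $W(h')$,

$$
0\le\Psi_t-\Psi_{t,S}\le e^{3p\rho}\omega/p\le\eta/10 .
$$

Taylor's formula now gives

$$
\langle g_S,h'\rangle+0.45K_S[h']-\frac\eta{10}\ \le\ D_t(W(h'))-D_t(W)\ \le\ \langle g_S,h'\rangle+0.55K_S[h']+\frac\eta{10}.\tag{10}
$$

Put $\nu=K_S[h]=-\langle g_S,h\rangle$ and $\alpha=\min\{1,\rho/\|h\|\}$. The upper bound in (10) with $h'=\alpha h$ gives $-4\eta\le-0.45\alpha\nu+\eta/10$, so $\alpha\nu\le10\eta$. Hence $\|\alpha h\|^2\le6\alpha\nu\le60\eta<\rho^2$, and therefore $\alpha=1$.

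By Lemma 2.4(a), we may also choose $h'$ with $W(h')=W_t$. The minimum of $\langle g_S,\cdot\rangle+0.45K_S[\cdot]$ is $-\nu/1.8$, so the lower bound in (10) yields $\nu\ge1.8\,(D_t(W)-\eta/10)$. The upper bound with $h'=h$ then gives

$$
D_t(W(h))\le D_t(W)-0.45\nu+\eta/10\le0.19\,D_t(W)+0.181\,\eta\le\eta .\qquad\square
$$

Neither the size of $S$ nor the number of its newly added members appears in this lemma.

#### 2.2.3 The Final Step: Recovering a Dual Solution

In the setting of Lemma 2.6, let $w^+=w+B\xi$ and define

$$
\zeta_j'=\frac{v_j\big(1+p(\chi_j-\delta_j)-\delta_j\big)}{r_j(w)}\quad(j\in S),\qquad \zeta_i''=\pi_i-\mu a_i^Tw^+\quad(i\le n).
$$

Let all other entries of $\zeta',\zeta''\in\mathbb R^N$ be zero, and put $\zeta=(\zeta'+\zeta'')/(t+1)$. In the variables of (1), set

$$
x=x^0+Zw^+,\qquad s_i=\frac{G\zeta_i}{x_i^0},\qquad z_j=\frac{G\zeta_{n+j}}{P_jx^0-q_j}.\tag{11}
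$$

**Lemma 2.7** *Suppose that the hypotheses of Lemma 2.6 hold and $t\ge4d$. Then there is a $y$ such that $(x,y,z,s)$ is feasible for (1) with duality gap at most $6dG/t$. Moreover, $z_j=0$ whenever $n+j\notin S$.*

*Proof.* We have $|p(\chi_j-\delta_j)-\delta_j|\le3p\rho+2\rho\le0.01$, so $\zeta'\ge0$. By Lemma 2.4(c), $\sum_j\zeta_j'r_j(w^+)\le2d$.

Lemma 2.4(a) applied to $W(h)$, together with Lemma 2.3, gives $\sqrt\mu\,\|w^+\|\le\sqrt{3d}+\rho\le2\sqrt d$. Thus

$$
\mu\|w^+\|\le\frac{\sqrt d}{n\sqrt t}\le\frac1{2n}\le\pi_i,
$$

and so $0\le\zeta_i''\le2\pi_i$.

Equation (9a) says that $\sum_j\zeta_j'a_j=tf+\mu w^+$, and (3) gives $\sum_i\zeta_i''a_i=f-\mu w^+$. Hence $\sum_j\zeta_ja_j=f$. This is equivalent to $Z^T(c-P^Tz-s)=0$, so a suitable $y$ exists.

The duality gap is $s^Tx+z^T(Px-q)=G\Delta$, where $\Delta=\sum_j\zeta_jr_j(w^+)$. Since $f^Tw^+=\Delta-\sum_j\zeta_j\le\Delta$, equation (3) yields

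$$
(t+1)\Delta\le2d+2(1+f^Tw^+)\le2d+2+2\Delta .
$$

Therefore $\Delta\le4d/(t-1)\le6d/t$. □

## 3 New Algorithm

**Algorithm 1 (Selective Addition of Inequalities at Random Thresholds)** *The input is problem (1), the data in Assumptions 1 and 2, and $0<\epsilon\le G$.*

**Step 1 (Initialization):** *For $j\in J$, draw independent exponential random variables $Y_j$ with mean 1, and set $\beta_j=\min\{Y_j/\lambda,\,1/4\}$. Set*
$$
t_0=\frac1{200\,n^2\Gamma^2p},\qquad t_1=\frac{6dG}\epsilon,\qquad t=t_0,\qquad w=0,\qquad B=\mu(t_0)^{-1/2}I,\qquad S=\emptyset .
$$

**Step 2 (Barrier Step):** *Replace $t$ by $\min\{e^\theta t,\,t_1\}$.*

**Step 3 (Augmentation):** *Add to $S$ every $j\in J$ with $u_j\ge-1/\lambda$, that is, with*
$$
r_j(w)\le e^{\beta_j+1/\lambda}\,\|B^Ta_j\| .
$$
*Any further indices with $u_j\ge-2/\lambda$ may be added as well.*

**Step 4 (Corrector Step):** *Solve (9), and replace $(w,B)$ by $(w+B\xi,\ Be^\Xi)$.*

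**Step 5 (Termination/Reiteration):** *If $t=t_1$, return the point (11) obtained from this Newton step, with $y$ solving $A^Ty=c-P^Tz-s$. Otherwise go to Step 2.*

The freedom in Step 3 allows the levels to be computed approximately. The number of added inequalities is $l=|\{j\in S:j>n\}|$ at termination. Note that $L=\ln(t_1/t_0)\ge1$.

### 3.1 Main Results

Since $\lambda=\mathcal O(\log N)$, Theorem 1 follows from the next two statements. Both assume the hypotheses of Theorem 1 and hold however the freedom in Step 3 is used.

**Theorem 2** *For any shifts in $[0,1/4]$, Algorithm 1 is well defined and stops after $\lceil3\cdot10^5\lambda^2\sqrt d\,L\rceil$ iterations. All iterates $(w,BB^T)$ lie in $\mathcal D$. The output is feasible for (1), its duality gap is at most $\epsilon$, and $z$ is supported on the added inequalities.*

**Theorem 3** *For the random shifts of Step 1, the final set $S$ satisfies*
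$$
\mathbb E\,l\le1+130\,e^8\lambda^2\sqrt{kd}\,L,\qquad \mathbb E\,|S|\le1+130\,e^8\lambda^2d\,L .
$$

If $k=0$, then $J$ contains no index $j>n$, and $l=0$.

#### 3.1.1 Proof of Theorem 2: Counting the Iterations

Let $W^0$ be the initial iterate. We have $\mu(t_0)=50\Gamma^2p$, so all $\sigma_j$ are less than $1/2$ at $W^0$, and all levels are less than $-1/\lambda$.

The minimum of $\Psi_{t_0,\emptyset}$ over $\mathbb R^d\times\{M\succ0\}$ is attained at $(-t_0f/\mu,\ I/\mu)$. It equals $\Psi_{t_0,\emptyset}(W^0)-t_0^2\|f\|^2/(2\mu)$ and is a lower bound for $\Psi_{t_0}$. Using (4) and $p\ge1600$, we obtain

$$
D_{t_0}(W^0)\le\frac\omega p+\frac{t_0^2}{2\mu(t_0)}\le\frac\omega p+\frac1{4\cdot10^6p^3}\le\eta .
$$

Suppose that $D_t(W)\le\eta$ at the start of an iteration. After Step 2 we have $D_t(W)\le4\eta$ by Lemma 2.5. Step 3 changes neither $W$ nor the full function $\Psi_t$, and it establishes the hypothesis on $S$ in Lemma 2.6. Step 4 therefore produces a point of $\mathcal D$ with $D_t\le\eta$.

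By induction, this holds in every iteration. The value $t_1$ is reached after $\lceil L/\theta\rceil$ iterations, which is the stated number. Since $t_1\ge6d$, Lemma 2.7 applies to the last step and gives a gap of at most $6dG/t_1=\epsilon$. □

#### 3.1.2 Proof of Theorem 3: Counting the Added Inequalities

We count on the exact central path, which depends on the shifts but not on the choices made in Step 3. Call an index $j\in J$

- *close* if $u_j(W_t)\ge-3/\lambda$ for some $t\in[t_0,t_1]$;
- *heavy* if $v_j(W_t)\ge1/(10\lambda)$ for some $t\in[t_0,t_1]$.

By continuity and compactness, each condition defines a closed set of shift vectors.

Whenever Step 3 is executed, we have $D_t(W)\le4\eta$. An added index has $u_j(W)\ge-2/\lambda$, so Lemma 2.4(b) and $\rho\le1/\lambda$ show that **every added index is close**. We first bound the number of heavy indices, and then compare the two notions.

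**Lemma 3.1** *For any shifts in $[0,1/4]$, at most $130\lambda^2\sqrt{kd}\,L$ indices $j>n$ are heavy, and at most $130\lambda^2dL$ indices are heavy in total.*

*Proof.* Let $\dot h$ be the velocity of the central path in local coordinates at $W_t$. Differentiating the optimality condition gives $H_J\dot h=-\nabla\Theta_t$. By (7) and Lemmas 2.2 and 2.3,

$$
p\sum_{j\in J}v_j\langle\gamma_j,\dot h\rangle^2\le H_J[\dot h]=\langle\nabla\Theta_t,H_J^{-1}\nabla\Theta_t\rangle\le125\,d .
$$

Along the path, $\dot v_j=pv_j\langle\gamma_j,\dot h\rangle$. Summing over the indices $j>n$ in $J$, the Cauchy–Schwarz inequality gives

$$
\sum_{j>n}|\dot v_j|\le\Big(p\sum_{j>n}v_j\Big)^{1/2}(125\,d)^{1/2}\le12\lambda\sqrt{kd}.
$$

The interval $[\ln t_0,\ln t_1]$ has length $L$, so

$$
\sum_{j>n}\ \max_{t_0\le t\le t_1}v_j(W_t)\le k+12\lambda\sqrt{kd}\,L\le13\lambda\sqrt{kd}\,L .
$$

Each heavy index contributes at least $1/(10\lambda)$ to this sum. For the second claim, sum over all of $J$ and replace $k$ by $d$. □

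When a shift is increased, the path responds in a way that offsets part of the increase in that constraint's level. The next lemma shows that this response cannot keep the weight negligible.

**Lemma 3.2** *Fix $t$, an index $j\in J$, and all shifts other than $\beta_j$. Let $u(\beta)$ and $v(\beta)$ be the values of $u_j(W_t)$ and $v_j(W_t)$ when $\beta_j=\beta\in[0,1/4]$.*

(a) *The functions $u$ and $v$ are nondecreasing.*

(b) *If $u(\beta)\ge-3/\lambda$ and $\beta+8/\lambda\le1/4$, then $v(\beta+8/\lambda)\ge1/(10\lambda)$.*

*Proof.* The shift $\beta_j$ enters the gradient $g_J$ only through the term $v_j\gamma_j$, whose partial derivative with respect to $\beta_j$ is $pv\gamma_j$. The minimizer therefore moves with velocity $-pvH_J^{-1}\gamma_j$, and

$$
u'=1-pv\,\langle\gamma_j,H_J^{-1}\gamma_j\rangle .\tag{12}
$$

By (7), $H_J[h]\ge pv\langle\gamma_j,h\rangle^2$ for all $h$. Taking $h=H_J^{-1}\gamma_j$ shows that $u'\ge0$, which proves (a).

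For (b), there is nothing to prove if $v(\beta+8/\lambda)>1/20$. Otherwise $v\le1/20$ on the whole interval $[\beta,\beta+8/\lambda]$. Lemma 2.2 gives $H_J[h]\ge\frac15\|h\|^2+(p-1)v\langle\gamma_j,h\rangle^2$. The vector $\gamma_j$ is an eigenvector of the form on the right, and $\|\gamma_j\|^2=1+\sigma_j^2\le2$. Hence

$$
\langle\gamma_j,H_J^{-1}\gamma_j\rangle\le\frac{5\|\gamma_j\|^2}{1+5(p-1)v\|\gamma_j\|^2}\le\frac{10}{1+10(p-1)v}.
$$

Substituting into (12), we find

$$
u'\ge\frac{1-10v}{1+10(p-1)v}\ge\frac1{2(1+10pv)} .
$$

Since $v'=pvu'$, this says that $(u+10v)'\ge1/2$. At $\beta+8/\lambda$ we thus have $u+10v\ge-3/\lambda+4/\lambda=1/\lambda$. The claim follows because $u\le0$ by Lemma 2.3(a). □

**Lemma 3.3** *For every $j\in J$,*
$$
\Pr(j\text{ is close})\le e^8\Pr(j\text{ is heavy})+1/N .
$$

*Proof.* Condition on all shifts other than $\beta_j$. By independence, we still have $\Pr(\beta_j\ge\beta)=e^{-\lambda\beta}$ for $0\le\beta\le1/4$. If no value of $\beta_j$ makes $j$ close, the conditional inequality is trivial. Otherwise let $\bar\beta$ be the least such value. Then $j$ is close with conditional probability at most $e^{-\lambda\bar\beta}$.

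If $\bar\beta+8/\lambda>1/4$, this probability is at most $e^{8-\lambda/4}=e^{-2}/N$.

If $\bar\beta+8/\lambda\le1/4$, choose $t\in[t_0,t_1]$ such that $u_j(W_t)\ge-3/\lambda$ when $\beta_j=\bar\beta$. Lemma 3.2 for this $t$ shows that $j$ is heavy whenever $\beta_j\ge\bar\beta+8/\lambda$. That event has conditional probability $e^{-8}e^{-\lambda\bar\beta}$.

The inequality therefore holds conditionally in both cases, and we take expectations. □

Every added index is close. Summing Lemma 3.3 over the indices $j>n$, or over all of $J$, and applying Lemma 3.1 proves Theorem 3. This also completes the proof of Theorem 1. □

### 3.2 Tightness and Discussion

**The number of additions.** Consider the problem of minimizing $\sum_ix_i$ subject to $x\ge0$ and the $n$ inequalities $x_i\ge1$, with no equalities. Here $d=k=n$, and the assumptions hold with $x_i^0=2$, $s_i^0=1$ and $\Gamma=2$. Every dual feasible point has $z_i\le1$. Its objective value is thus at most the size of the support of $z$, whereas the optimal value is $n$.

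For $\epsilon=1/2$, any method that satisfies Theorem 1(b) must therefore add all $d$ inequalities. In terms of $d$, the bound in Theorem 1(c) is thus optimal up to the factor $L\log^2N$. A method that spends a Newton step on each addition, as that of [8] does, needs at least $n$ steps on this problem. Algorithm 1 needs $\mathcal O(\sqrt n\log^3n)$.

**A guaranteed bound on the instance size.** One may restart with new shifts whenever $|S|$ would exceed twice its bound in Theorem 3. By Markov's inequality, the expected number of runs is at most two. Every Newton system then has order $\mathcal O(dL\log^2N)$ with certainty.

**The work in one iteration.** Step 4 needs $\mathcal O((d+|S|)^3)$ arithmetic operations and the exponential of one symmetric $d\times d$ matrix. The inequalities outside $S$ are used only in Step 3. A Newton step changes each level by at most $3\rho$. If Step 3 adds all indices with $u_j\ge-2/\lambda$, it can therefore be skipped in the next $\lfloor300\lambda\rfloor$ iterations. In total, $\mathcal O(\sqrt d\,L\log N)$ passes over the inequalities suffice.

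**Selection from residuals alone.** The norms in Step 3 can also be estimated by random projection, as in [17]. Let $\Omega$ be a $d\times m'$ matrix of independent normal entries with mean 0 and variance $1/m'$, drawn anew in each iteration. The standard chi-square bound states that, for fixed $a\neq0$ and $0<\varepsilon'<1$,

$$
\Pr\Big(\big|\,\|\Omega^Ta\|^2/\|a\|^2-1\big|>\varepsilon'\Big)\le2e^{-m'\varepsilon'^2/8}.
$$

Given $0<\phi<1$, take $\varepsilon'=1/(2\lambda)$ and $m'=\lceil32\lambda^2\ln(2N\lceil L/\theta\rceil/\phi)\rceil$. With probability at least $1-\phi$, replacing $\|B^Ta_j\|$ by $\|\Omega^TB^Ta_j\|$ changes no level by more than $1/(2\lambda)$ during the run. Adding the indices whose estimated level is at least $-3/(2\lambda)$ is then a valid execution of Step 3. This version multiplies $P$ by $m'+1$ vectors per iteration and otherwise reads only the rows that it adds.

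## 4 Concluding Remarks

From a starting point of the kind assumed by Engau and Anjos, selective addition of inequalities can be carried out in $\mathcal O(\sqrt d\,L\log^2N)$ Newton steps with $\mathcal O(dL\log^2N)$ expected additions, while all iterates stay feasible. New inequalities are absorbed simultaneously by the corrector step that the path requires anyway. This gives the unconditionally polynomial method asked for in [8]. It does so with a different barrier and a different threshold, and it does not decide the worst-case complexity of the original algorithm.

Our constants were chosen for ease of verification, and we make no claim about practical performance or bit complexity. The factor $\log^2N$ also matters when the number of inequalities is exponential in $d$, in which case cutting-plane methods retain better bounds. We leave open whether this factor can be removed from both counts at once, and whether a deterministic rule can replace the random shifts.
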